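# The Price of Doubt in Coordinated Planning with Private State

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner coordinates $n$ self-interested agents, each of whom privately observes the state of a Markov decision process (MDP) with nonnegative rewards. Cavallo, Parkes and Singh showed that the optimal joint policy can be implemented truthfully when all agents accept the planner's model. We ask what remains if truthful reporting must stay optimal for an agent whose beliefs about the *other* agents' transitions differ from that model by at most $\delta$. For every $\delta>0$, the best worst-case guarantee is exactly a $1/n$ fraction of optimal value, which a dictatorship attains. The bound allows randomization and unrestricted transfers, and holds with one shared resource and two dates at which private information arrives. If agents ignore gains of at most $\varepsilon$, then for fixed $n$, a fixed discount factor and a sufficiently large fixed reward bound, the tolerance needed to guarantee any fixed fraction strictly between $1/n$ and $1$ is $\Theta(\delta^2)$. In contrast, when agents are Markov chains that compete for one activation per period and are known to be frozen while idle, we implement the optimal policy whatever they believe about each other's transition probabilities.

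## 1 Introduction

Suppose several research groups share a telescope, and a scheduler decides each night who uses it. Each group learns privately how its project is going. The scheduler has a statistical model of every project, but needs the groups' reports in order to plan.

Cavallo, Parkes and Singh [2006] solve this problem by paying each group the rewards of all the others, less a charge that it cannot influence. Every group then wants what the scheduler wants. As they point out, the argument assumes it is common knowledge that the scheduler's models are correct. A group that thinks the scheduler a little too optimistic about a rival's project may prefer to distort its own report in order to correct the plan.

In this paper we determine how far their result can be improved by weakening that assumption. The planner's model remains correct, and each agent accepts it as a description of herself. We ask only that she still want to report truthfully when her beliefs about the others' transitions are within $\delta$ of the model. One might expect the cost of this requirement to vanish with $\delta$.

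It does not. For every $\delta>0$ we construct finite worlds in which the optimal policy serves all $n$ agents, while every such mechanism serves essentially at most one (Theorem 2). Letting a single agent dictate the plan is therefore optimal in the worst case. The bound survives if agents ignore gains below a small multiple of $\delta^2$. With rewards bounded, a larger multiple of $\delta^2$ permits nearly optimal planning (Theorem 3).

The second setting of Cavallo et al., in which frozen Markov chains compete for one activation per period, behaves in the opposite way. Their payments are vulnerable to doubt there too, but different payments implement the optimal policy for all beliefs about transition probabilities (Theorem 5). If frozen agents have several actions, half of the optimal value can still be guaranteed (Theorem 6).

### 1.1 Related work

The dynamic pivot mechanism [Bergemann and Välimäki, 2010] and the balanced team mechanism [Athey and Segal, 2013] improve on the participation and budget properties of Cavallo et al., and also assume agreement about transitions. Bergemann and Bojko [2026] dispense with a common prior by having each agent observe and report her own transition kernel. In their equilibrium the reported kernels are true, so nobody disputes the model used for planning. Our agents may dispute it.

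Our requirement is a dynamic version of the *locally robust implementation* of Jehiel, Meyer-ter-Vehn and Moldovanu [2012]. They show that regular allocation rules generically fail it in static settings with interdependent values and multidimensional types. We borrow the idea of comparing an agent's equilibrium utility under nearby beliefs. Our setting has independent private values, and we obtain a tight welfare bound with no regularity assumption. Penta [2015] studies dynamic implementation that is robust to all beliefs.

Earlier negative results for sequential allocation concern the stronger requirement of dominant strategies. Ieong, So and Sundararajan [2007] identify obstacles to implementing the exact optimum in two-stage problems. With online supply, Babaioff, Blumrosen and Roth [2010] prove an $\Omega(\log\log n)$ approximation bound for randomized mechanisms with immediate payments. Devanur, Sivan and Syrgkanis [2018] rule out every finite ratio for deterministic, individually rational mechanisms. Like them, we use the fact that an early allocation cannot depend on later news. Both supply bounds are prior-free and compare with the optimum in hindsight. Ours holds with a known prior, compares with the optimal online policy, and needs neither determinism nor individual rationality.

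Our positive results build on known tools: the entropy-regularized Groves mechanism [Huang and Kannan, 2012], regularized MDPs [Geist et al., 2019], Weber's [1992] prevailing charges, and the threshold argument for prophet inequalities [Samuel-Cahn, 1984; Kleinberg and Weinberg, 2012]. Kleinberg, Waggoner and Weyl [2016] relate descending prices to index policies in search problems.

## 2 Preliminaries

A *world* has agents $I=\{1,\dots,n\}$, with $n\ge2$, and a common discount factor $\gamma\in(0,1)$. Agent $i$ has finite sets of states $S_i$ and actions $A_i$, a transition function $\tau_i$, a reward function $r_i:S_i\times A_i\to\mathbb R_{\ge0}$, and a known initial state $s_i^0$. In each period the planner chooses a joint action from a fixed feasible set $F\subseteq\prod_iA_i$, and the local states then move independently. We write $V^*$ for the expected discounted total reward of the optimal joint policy.

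In a *single-resource* world each agent has a null action, and a joint action is feasible when at most one component is not null.

A *mechanism* asks every agent for her state in every period. It then chooses a feasible joint action and transfers to the agents. These choices may be random and may depend on the entire past. Transfers may have any sign and size, provided their discounted absolute sum has finite expectation under every strategy profile.

An agent observes her own states, actions and transfers. Her payoff is the discounted sum of her rewards and transfers. The *welfare* $W$ of a mechanism is the expected discounted total reward under truthful reports and the true transitions. A mechanism is *system-optimal* if $W=V^*$.

**Definition 1. ($\delta$-belief)** *A $\delta$-belief of agent $i$ is a family of transition functions $(\tau_j')_{j\ne i}$. For every state and action, $\tau'_j(s_j,a_j,\cdot)$ must be within total variation distance $\delta$ of $\tau_j(s_j,a_j,\cdot)$, and must give probability zero to every transition that $\tau_j$ rules out.*

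**Definition 2. (Truthfulness under doubt)** *A mechanism is $(\delta,\varepsilon)$-truthful if the following holds for every agent $i$ and every $\delta$-belief. When the others report truthfully and move according to that belief, $i$ cannot raise her expected payoff by more than $\varepsilon$ by changing strategy at any history that she reaches with positive probability by reporting truthfully. A mechanism is $\delta$-robust if it is $(\delta,0)$-truthful.*

This is a Bayesian, on-path requirement, which makes the lower bound stronger. The mechanisms we construct satisfy it after every history, even if $i$ sees the others' current states.

Allowing other messages does not help, as long as a single strategy profile must meet the condition for all $\delta$-beliefs: the planner can run those strategies on the reported states. In particular, any dominant-strategy equilibrium yields a $1$-robust mechanism, since simulating $\tau'_j$ and acting on the simulated states is a strategy available to agent $j$.

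A mechanism is *ex ante individually rational (IR)* if every agent's expected payoff is nonnegative. It is *ex ante strongly budget-balanced* if expected discounted net transfers are zero. Both expectations are taken under truthful play in the planner's model.

## 3 Planning Under Doubt: The General Setting

The simplest way to make beliefs about other agents irrelevant is to listen to only one agent.

---

**Mechanism 1. (Dictator)**

- *For each $i$, compute the optimal value $D_i$ of $i$'s own MDP, using only actions that occur in some feasible joint action.*
- *Choose $i$ with the largest $D_i$. Run her optimal policy on her reports, completing each action to a feasible joint action. Make no transfers.*

---

**Theorem 1.** *The Dictator mechanism is truthful in dominant strategies and has $W\ge V^*/n$.*

*Proof.* The chosen agent obtains her best possible value by reporting truthfully, and all other reports are ignored. No joint policy gives agent $i$ more than $D_i$. Rewards are nonnegative, so $W\ge\max_iD_i\ge V^*/n$. □

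Our main result is that this guarantee cannot be improved, however small the doubt.

**Theorem 2.** *Let $n,K\ge2$ be integers, $\gamma\in(0,1)$ and $\delta\in(0,1]$. There is a single-resource world with $n$ agents, two actions per agent, and random transitions at only two dates, in which $V^*\ge n(1-1/K)$ and every $(\delta,\varepsilon)$-truthful mechanism with*

$$\varepsilon\le\frac{\delta^2}{40\,n^2K^5}$$

*has $W\le1+4n^2/K$. The rewards are bounded by a function of $n$, $K$ and $\gamma$ alone.*

Letting $K\to\infty$ gives the following.

**Corollary 1.** *For every $n\ge2$, $\gamma\in(0,1)$ and $\delta\in(0,1]$, the largest fraction of $V^*$ that $\delta$-robust mechanisms can guarantee in all $n$-agent worlds is exactly $1/n$. At $\delta=0$ it is $1$ [Cavallo et al., 2006].*

Two dates are necessary. If all randomness is resolved at one date, a static Groves mechanism run at that date is optimal in dominant strategies.

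### 3.1 The construction

Write $[K]=\{1,\dots,K\}$ and set

$$L=\lceil4nK^3/\delta\rceil,\qquad \Lambda=\{0,1/L,\dots,1\},\qquad H=n(n-1)K.$$

**Schedule.** Periods $1,\dots,H$ form the first phase and periods $H+1,\dots,2H$ form the second. Each phase has one *block* for each ordered pair $(i,j)$ of distinct agents, in which $i$ is the *host* and $j$ is the *guest*. A block consists of $K$ periods, called slots and numbered $1,\dots,K$. Each slot can be given to at most one agent.

Agent $i$ learns a number $\alpha_i\in[K]$ before the first phase, and a number $\beta_i\in[K]$ between the phases. These are the slots she can spare. She is *served*, an event we denote $C_i$, if she receives:

- every slot, except possibly $\alpha_i$, in each first-phase block she hosts;
- every slot, except possibly $\beta_i$, in each second-phase block she hosts;
- at least one slot in each block in which she is the guest.

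Let $X_{ij}$ be the set of slots that $i$ receives in first-phase block $(i,j)$. Let $Y_{ij}$ be the set she receives in second-phase block $(j,i)$. If both $i$ and $j$ are served, then $j$ takes a slot in the former block, and all slots but $\beta_j$ in the latter. Thus

$$C_i\cap C_j\ \Longrightarrow\ X_{ij}=[K]\setminus\{\alpha_i\}\ \text{ and }\ Y_{ij}=\{\beta_j\}.\tag{1}$$

**Values.** The *type* of agent $i$ is $\theta=(\alpha,w,u)$. Here $\alpha=\alpha_i$, and the vectors $w=(w_{jb})_{j\ne i,\,b\in[K]}$ and $u=(u_j)_{j\ne i}$ have entries in $\Lambda$. Her value, as a function of $\beta_i$ and the slots she receives, is

$$
\begin{aligned}
v_\theta={}&\mathbf 1[C_i]\Big(1-\frac1{nK}\sum_{j\ne i}\sum_{b\in[K]}w_{jb}\,\mathbf 1\big[X_{ij}=[K]\setminus\{\alpha\},\ Y_{ij}=\{b\}\big]\Big)\\
&+K\sum_{j\ne i}u_j\,\mathbf 1\big[\,|X_{ij}|\ge K-1,\ \alpha\in X_{ij}\big].
\end{aligned}\tag{2}
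$$

The first line is a unit reward for being served, less small costs for having no slack. It lies in $[1-1/K,1]$ when she is served and is zero otherwise. The second line is a *bonus*, which only rare types will have. Neither line decreases when she receives more slots.

**Dynamics.** Types are drawn independently in the transition out of period 0. With probability $1-\eta$, where $\eta=1/(nK^2)$, an agent's type comes from the *ordinary* distribution: $u=0$, $\alpha$ is uniform on $[K]$, and each $w_{jb}$ is uniform on $\Lambda\setminus\{1\}$, all independently. With probability $\eta$ it is uniform over all types. So every type has positive probability.

Each $\beta_i$ is drawn uniformly and independently in the transition out of period $H$. An agent's state records the period, her draws so far, and the slots she has received. She collects reward $\gamma^{-(2H+1)}v_\theta$ in period $2H+1$, whatever her action, and then enters an absorbing state. All other rewards are zero.

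The planner can serve everyone by giving each guest the slot that the host can spare, and the host the rest. Hence $V^*\ge n(1-1/K)$.

### 3.2 Proof of the lower bound

Fix a mechanism as in Theorem 2, and distinct agents $i$ and $j$. We show that they are rarely both served.

By (1), serving both requires $i$'s late slots to follow $\beta_j$. We measure this dependence by how $i$'s utility changes when she slightly revises her belief about $\beta_j$. That change is almost unaffected by her bonus, because the bonus is settled before $\beta_j$ is drawn. But an agent with a large bonus almost never holds the first-phase slots required by (1).

Let $\mathbb E_\theta$ denote expectation under truthful play, given that $i$ has type $\theta$. Let $\mathbb E^b_\theta$ condition also on $\beta_j=b$. Then

$$\mathbb E^b_\theta\varphi=\mathbb E_\theta\varphi\quad\text{whenever $\varphi$ depends only on first-phase slots.}\tag{3}$$

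For each $b\in[K]$, consider the belief that $\beta_j$ is set to $b$ with probability $\delta$ and is otherwise uniform. This is a $\delta$-belief, and its expectation operator is $(1-\delta)\mathbb E_\theta+\delta\,\mathbb E^b_\theta$. Let $U(\theta)$ be the truthful expected payoff of type $\theta$ in the planner's model, and let $U^b(\theta)$ be the same quantity under this belief. Put $\Delta^b=U^b-U$.

Type $\theta$ can imitate type $\theta'$ by substituting $\theta'$ for $\theta$ in all her reports. Her slots, her transfers and $\beta_i$ then have the same joint law as for a truthful agent of type $\theta'$. Applying Definition 2 in period 1, and averaging over what she observed in period 0, gives

$$U(\theta)\ge U(\theta')+\mathbb E_{\theta'}[v_\theta-v_{\theta'}]-\varepsilon.\tag{4}$$

The same inequality holds for $U^b$, with $(1-\delta)\mathbb E_{\theta'}+\delta\,\mathbb E^b_{\theta'}$ in place of $\mathbb E_{\theta'}$. These are the only incentive constraints we use.

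**Lemma 1.** *Suppose types $\theta_0,\dots,\theta_L$ satisfy $v_{\theta_l}=v_{\theta_0}+(l/L)\varphi$, where $\varphi$ takes values in an interval of length $D$. Then for every $b$,*

$$\Big|\Delta^b(\theta_L)-\Delta^b(\theta_0)-\frac\delta L\sum_{l=0}^{L-1}\big(\mathbb E^b_{\theta_l}-\mathbb E_{\theta_l}\big)\varphi\Big|\le\frac DL+2L\varepsilon.$$

*Proof.* Applying (4) in both directions gives

$$\tfrac1L\mathbb E_{\theta_l}\varphi-\varepsilon\le U(\theta_{l+1})-U(\theta_l)\le\tfrac1L\mathbb E_{\theta_{l+1}}\varphi+\varepsilon.$$

Sum over $l$ and use $\mathbb E_{\theta_L}\varphi-\mathbb E_{\theta_0}\varphi\le D$ to obtain

$$U(\theta_L)-U(\theta_0)-\frac1L\sum_{l=0}^{L-1}\mathbb E_{\theta_l}\varphi\ \in\ [-L\varepsilon,\ D/L+L\varepsilon].$$

The corresponding expression for $U^b$ lies in the same interval. Subtracting the two proves the lemma. □

Let $B_\alpha$ be the indicator of $X_{ij}=[K]\setminus\{\alpha\}$. For a type $\theta=(\alpha,w,0)$, let $\bar\theta$ be the same type with $u_j$ raised to 1. We write $\langle\cdot\rangle$ for the average over $\theta=(\alpha,w,0)$ drawn from the ordinary distribution.

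**Lemma 2.** $\langle\mathbb E_{\bar\theta}B_\alpha\rangle\le3/K$.

*Proof.* Fix $w$, let $\theta=(\alpha,w,0)$ and $\theta'=(\alpha',w,0)$, and put $p(\alpha,\alpha')=\mathbb E_{\bar\theta}B_{\alpha'}$. The bonus of $\bar\theta$ equals $K(\mathbf 1[|X_{ij}|\ge K-1]-B_\alpha)$. The first line of (2) lies in $[0,1]$, so

$$v_{\bar\theta}-v_{\bar\theta'}\ge K(B_{\alpha'}-B_\alpha)-1.$$

Adding the two instances of (4) between $\bar\theta$ and $\bar\theta'$ yields

$$p(\alpha,\alpha)+p(\alpha',\alpha')\le p(\alpha,\alpha')+p(\alpha',\alpha)+\frac{2+2\varepsilon}K.$$

Average over independent uniform $\alpha$ and $\alpha'$. Since $\sum_{\alpha'}p(\alpha,\alpha')\le1$, the average of $p(\alpha,\alpha)$ is at most $(2+\varepsilon)/K\le3/K$. Now average over $w$. □

**Lemma 3.** $\Pr[C_i\cap C_j]\le7/K$.

*Proof.* Let $g_{\alpha b}=\mathbf 1[C_i]\,B_\alpha\,\mathbf 1[Y_{ij}=\{b\}]$, where $C_i$ is evaluated with $\alpha_i=\alpha$. Fix $b$, $\alpha$, and all entries of $w$ other than $w_{jb}$. Let $\theta_l$ be the type with $w_{jb}=l/L$ and $u=0$. We apply Lemma 1 to the four sides of the rectangle with corners $\theta_0,\theta_L,\bar\theta_L,\bar\theta_0$.

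On the two sides where $u_j$ varies, $\varphi$ takes values in $[0,K]$ and depends only on first-phase slots. By (3) the sum in Lemma 1 vanishes, so

$$|\Delta^b(\bar\theta_l)-\Delta^b(\theta_l)|\le K/L+2L\varepsilon\qquad\text{for }l=0,L.$$

On the two sides where $w_{jb}$ varies, $\varphi=-g_{\alpha b}/(nK)$, and we may take $D=1$. The changes in $\Delta^b$ around the rectangle sum to zero. Therefore

$$\Big|\frac1L\sum_{l=0}^{L-1}\Big[\big(\mathbb E^b_{\theta_l}-\mathbb E_{\theta_l}\big)g_{\alpha b}-\big(\mathbb E^b_{\bar\theta_l}-\mathbb E_{\bar\theta_l}\big)g_{\alpha b}\Big]\Big|\le\frac{nK}\delta\Big(\frac{2(K+1)}L+8L\varepsilon\Big).\tag{5}$$

Since $4nK^3/\delta\le L\le5nK^3/\delta$, the right side is at most $1/K+40n^2K^4\varepsilon/\delta^2\le2/K$.

The average over $l$ in (5) is exactly the average over $w_{jb}$ in the ordinary distribution. Average also over $\alpha$ and the other entries of $w$, and use $\mathbb E_{\bar\theta}g_{\alpha b}\ge0$. For each $b$ this gives

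$$\langle\mathbb E^b_\theta g_{\alpha b}\rangle\le\langle\mathbb E_\theta g_{\alpha b}\rangle+\langle\mathbb E^b_{\bar\theta}g_{\alpha b}\rangle+\frac2K.\tag{6}$$

The second term on the right is at most $3/K$, by $g_{\alpha b}\le B_\alpha$, equation (3) and Lemma 2. The first term averages over $b$ to at most $1/K$, because $\sum_bg_{\alpha b}\le1$. Finally, (1) says that $g_{\alpha_i\beta_j}=1$ whenever both agents are served. So

$$\Pr[C_i\cap C_j]\le\eta+\frac1K\sum_b\langle\mathbb E^b_\theta g_{\alpha b}\rangle\le\eta+\frac6K\le\frac7K.\qquad\square$$

*Proof of Theorem 2.* Let $N$ be the number of agents served. Every nonnegative integer satisfies $N\le1+\binom N2$. Lemma 3 holds for every pair of agents, so $\mathbb E N\le1+7n(n-1)/(2K)$. Each agent's expected bonus is at most $\eta K(n-1)\le1/K$. Hence

$$W\le\mathbb EN+\frac nK\le1+\frac{4n^2}K.$$

The remaining claims follow from the construction, in which $0\le v_\theta\le nK$. □

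### 3.3 Approximate truthfulness

We now show that the exponent of $\delta$ in Theorem 2 is the right one. If the planner maximizes a smoothed objective, a small disagreement about the model costs an agent only a second-order amount.

Let $R(s,a)=\sum_ir_i(s_i,a_i)$, with maximum $R_{\max}$. Let $h=\ln|F|$, let $\tau$ be the joint transition function, and let $\mathrm{Ent}$ denote entropy. For $\lambda>0$ define $V$ and $Q$ by

$$Q(s,a)=R(s,a)+\gamma\sum_{s'}\tau(s,a,s')V(s'),\qquad V(s)=\max_p\Big\{\sum_ap(a)Q(s,a)+\lambda\,\mathrm{Ent}(p)\Big\},$$

where $p$ ranges over distributions on $F$. By contraction there is a unique solution, and $0\le V\le\bar V:=(R_{\max}+\lambda h)/(1-\gamma)$. The maximizer is $\pi_s(a)\propto e^{Q(s,a)/\lambda}$. Every $p$ satisfies

$$\sum_ap(a)Q(s,a)+\lambda\,\mathrm{Ent}(p)=V(s)-\lambda\,\mathrm{KL}(p\,\|\,\pi_s).\tag{7}$$

---

**Mechanism 2. (Smoothed-Groves)** *In each period, given the reported joint state $\hat s$:*

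1. *Draw the joint action $a$ from $\pi_{\hat s}$.*
2. *Pay each agent $i$*
$$\sum_{j\ne i}r_j(\hat s_j,a_j)+\lambda\,\mathrm{Ent}(\pi_{\hat s})-f_i,$$
*where the constant fee $f_i$ makes her expected discounted transfer zero under truthful play.*

---

**Theorem 3.** *In every world, the Smoothed-Groves mechanism is ex ante IR and ex ante strongly budget-balanced, and has $W\ge V^*-\lambda h/(1-\gamma)$. For every $\delta$ it is $(\delta,\varepsilon)$-truthful with*

$$\varepsilon=\frac{n^2\bar V^2}{2\lambda(1-\gamma)^3}\,\delta^2.$$

*Proof.* IR and budget balance follow from the choice of fees. Entropy lies in $[0,h]$, so $V^*\le V(s^0)\le W+\lambda h/(1-\gamma)$.

Fix an agent $i$ and a $\delta$-belief. The resulting joint transition function is within total variation distance $n\delta$ of $\tau$. Define $V',Q',\pi'$ from it as above, and let $d=\|Q'-Q\|_\infty$. Then $\|V'-V\|_\infty\le d$, and so $d\le\gamma(d+n\delta\bar V)$. Hence $d\le n\delta\bar V/(1-\gamma)$.

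Put $Z(a)=(Q'(s,a)-Q(s,a))/\lambda$. Hoeffding's lemma gives

$$\mathrm{KL}(\pi_s\,\|\,\pi'_s)=\ln\mathbb E_{\pi_s}e^{Z}-\mathbb E_{\pi_s}Z\le\frac{d^2}{2\lambda^2}.$$

Start from any history with true joint state $s$, count time from there, and ignore the fee. When the others are truthful, $i$ receives $R(s^t,a^t)+\lambda\,\mathrm{Ent}(\pi_{\hat s^t})$ in period $t$, whatever she reports. Telescoping the primed version of (7) shows that her expected payoff under her belief is

$$V'(s)-\lambda\,\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{KL}(\pi_{\hat s^t}\,\|\,\pi'_{s^t}).$$

No strategy earns more than $V'(s)$. Truthful reporting earns at least $V'(s)-d^2/(2\lambda(1-\gamma))\ge V'(s)-\varepsilon$. □

**Corollary 2.** *Fix $n$, $\gamma$ and $x\in(1/n,1)$. For a sufficiently large constant $\bar R$, consider single-resource worlds with two actions per agent, $V^*\ge1$ and $R_{\max}\le\bar R$. There are constants $c,c'>0$ such that, for all $\delta\in(0,1]$, every such world has a $(\delta,c'\delta^2)$-truthful mechanism with $W\ge xV^*$, and some such world has no $(\delta,c\delta^2)$-truthful mechanism with $W\ge xV^*$.*

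*Proof.* Apply Theorem 2 with $K$ large enough that $1+4n^2/K<xn(1-1/K)$. Its reward bound does not depend on $\delta$. For the positive statement, apply Theorem 3 with $\lambda=(1-x)(1-\gamma)/\ln(n+1)$. □

## 4 Planning Under Doubt: Markov Chains

The agents of Section 3.1 keep track of time while they wait. We now turn to single-resource worlds in which agents are *frozen*: the null action earns nothing and leaves the state unchanged. By Definition 1, every belief agrees with this. Suppose first that each agent has only one other action, so that she is a Markov chain that earns $r_i(s_i)$ and moves when activated.

Groves payments are not robust even here. Let $\gamma=2/3$ and $0<\delta\le1/2$. Agent 1 has just moved to one of two absorbing states, paying 1 and 2 per activation, and is in the first. Agent 2 is in a state that pays 0 and leads with equal probability to absorbing states paying $2+\delta$ and $0$. The optimal policy tries agent 2.

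Suppose agent 1 gives the good outcome probability $1/2-\delta$. Under Groves payments she then expects $3-\delta-2\delta^2$ from now on if she is truthful. By always claiming the state that pays 2, she keeps the resource and gets 3.

To remove this incentive we use the Gittins index. For a chain of agent $i$ that passes through states $x_0,x_1,\dots$, define

$$G_i(x_0)=\max_{\kappa\ge1}\frac{\mathbb E\sum_{k<\kappa}\gamma^kr_i(x_k)}{\mathbb E\sum_{k<\kappa}\gamma^k},$$

where $\kappa$ ranges over stopping times. We need two standard facts.

**Theorem 4.** [Gittins and Jones, 1974; Whittle, 1980] *(a) Any policy that always activates a chain with the highest current index is optimal. (b) For any $z$, the quantity $\mathbb E\sum_{k<\kappa}\gamma^k(r_i(x_k)-z)$ is maximized over randomized stopping times $0\le\kappa\le\infty$ by the first $k$ with $G_i(x_k)<z$, and also by the first $k$ with $G_i(x_k)\le z$.*

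Our mechanism compensates waiting agents with the lowest index that the active agent has had so far, in place of her reward.

---

**Mechanism 3. (Standing-Bid-Gittins)** *Each agent has a standing bid $b_i$, initially $+\infty$. In each period:*

1. *Each agent reports a state $\hat s_i$, and $b_i$ is replaced by $\min\{b_i,G_i(\hat s_i)\}$.*
2. *The agent $i^*$ with the highest standing bid is activated. Ties go to the lowest-numbered agent.*
3. *Every agent other than $i^*$ is paid $b_{i^*}$.*
4. *Every agent $i$ pays a constant fee $f_i$, which makes her expected discounted transfer zero under truthful play.*

---

**Theorem 5.** *For frozen Markov chains sharing one resource, the Standing-Bid-Gittins mechanism is system-optimal, $1$-robust, ex ante IR and ex ante strongly budget-balanced. Truthful reporting is a best response to truthful reporting after every history, even for an agent who knows in advance the sequence of states that every other chain will pass through.*

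*Proof.* IR and budget balance follow from the choice of fees.

For optimality, we show by induction that under truthful play the winner has the highest index, and every other agent's bid equals her index. This holds in period 0. In a later period only the previous winner's bid can change. If it does not change, she wins again, and her index is at least her bid. If it falls, it equals her index, so all bids equal indices. In both cases the claim holds, and Theorem 4(a) applies.

For incentives, fix an agent $i$ and any history, and count time from there. Fix the sequences of states of the other chains, and let the other agents be truthful from now on. Whenever $i$ is not activated, the highest-ranked other agent is. So the order of the others' activations, and their bids $z_0\ge z_1\ge\cdots$ at those activations, do not depend on $i$'s reports.

Say that a bid of $i$ *beats* $z_m$ if it would win against that bid and its owner. The ranks of the others' successive bids never rise, so a bid that beats $z_m$ also beats $z_{m+1}$.

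Take any strategy for $i$, and let $x_0,x_1,\dots$ be her successive true states. Let $\kappa_m$ be the number of times she is activated before the activation with bid $z_m$, with $\kappa_m=\infty$ if that activation never occurs. Given the others' sequences and her own coin flips, whether $\kappa_m=k$ is determined by $x_0,\dots,x_k$. Thus $\kappa_m$ is a randomized stopping time of her chain.

She is paid $z_m$ at time $m+\kappa_m$, and

$$\gamma^{m+\kappa_m}z_m=\gamma^mz_m\Big(1-(1-\gamma)\sum_{k<\kappa_m}\gamma^k\Big).$$

She earns $r_i(x_k)$ at time $k+m(k)$, where $m(k)=\min\{m:k<\kappa_m\}$. The $\kappa_m$ are nondecreasing, so

$$\gamma^{m(k)}=(1-\gamma)\sum_m\gamma^m\,\mathbf 1[k<\kappa_m].$$

Both identities remain valid for infinite times, with $\gamma^\infty=0$. Apart from the fee, her payoff is therefore

$$\sum_m\gamma^mz_m+(1-\gamma)\sum_m\gamma^m\sum_{k<\kappa_m}\gamma^k\big(r_i(x_k)-z_m\big).\tag{8}$$

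The first sum is outside her control. We show that truthful reporting maximizes the expectation of each inner sum in the second.

If the standing bid she inherits does not beat $z_m$, then $\kappa_m=0$ under every strategy. Otherwise, truthful reporting makes $\kappa_m$ the first $k$ at which $G_i(x_k)$ fails to beat $z_m$. Whichever way ties are resolved, this is optimal by Theorem 4(b).

Thus truthful reporting is optimal for each realization of the other chains. Under any belief those realizations are independent of her chain and her strategy, so it is optimal in expectation as well. □

As in Cavallo et al., the planner need not compute the fees exactly. It can charge each agent the payments she would receive in one independently simulated truthful run. This affects neither incentives nor expected transfers.

### 4.1 Frozen agents with several actions

Suppose the active agent can choose among several actions. Index policies need no longer be optimal, but the usual prophet-inequality threshold shows that the loss in Theorem 2 still cannot occur.

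---

**Mechanism 4. (Posted-Rent)** *Offer the resource to the agents in a fixed order, at a rent of $z=(1-\gamma)V^*/2$ per period. On the holder's reports, run the policy that maximizes her expected discounted reward net of rent, including the choice of when to stop. Once she stops, she never receives the resource again.*

---

**Theorem 6.** *In single-resource worlds with frozen agents, the Posted-Rent mechanism is truthful in dominant strategies and has $W\ge V^*/2$.*

*Proof.* The others affect only when an agent's turn begins. From then on the mechanism optimizes on her behalf, so truthful reporting is dominant.

Let $\phi_i(s_i)\ge0$ be her optimal net value from state $s_i$, and put $\Phi(s)=z/(1-\gamma)+\sum_i\phi_i(s_i)$. Every non-null action satisfies $\phi_i(s_i)\ge r_i(s_i,a_i)-z+\gamma\,\mathbb E\phi_i(s_i')$, and idle agents satisfy $\phi_j\ge\gamma\phi_j$. So $\Phi(s)\ge R(s,a)+\gamma\,\mathbb E\Phi(s')$ for all feasible $a$. It follows that $\Phi(s^0)\ge V^*$, that is, $\sum_i\phi_i(s_i^0)\ge V^*/2$.

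Let $T$ be the time at which the last agent stops, and let $q=\mathbb E\gamma^T$. The expected discounted rent is $(1-q)V^*/2$. Agent $i$ starts no later than $T$, so her expected net payoff is at least $q\,\phi_i(s_i^0)$. Adding rent and net payoffs gives $W\ge V^*/2$. □

## 5 Conclusion

Agreement about the planner's model plays very different roles in the two settings of Cavallo et al. For general MDPs, insisting on exact truthfulness under any positive amount of doubt lowers the worst-case guarantee from $1$ to $1/n$. For frozen Markov chains it costs nothing.

The lower bound concerns mechanisms in which an agent's reporting strategy does not vary with her beliefs. It does not say that welfare must be low when agents are allowed to adjust their reports to their doubts. Its worlds also have exponentially many states, although a state can be written with a number of bits polynomial in $n$, $K$ and $\log(1/\delta)$. We leave open whether polynomially many states suffice, and what the best constant is for frozen agents with several actions.
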